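# A Norm-Controlled Temperature Breaks the One-Third Scaling Law of Softmax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a softmax model is trained with cross-entropy on a sharply peaked target, gradient training reduces the loss only as $t^{-1/3}$. This exponent has been proposed as a universal bottleneck behind neural scaling laws, and whether a method as cheap as stochastic gradient descent (SGD) can escape it has remained open. We settle this question for the multiclass teacher–student model in which the law was derived. We run projected SGD on a matrix $Z$ in the unit ball and divide the logits by the temperature $\sqrt{1-\|Z\|^2}$. After one pass over $N$ samples in dimension $d$, the last iterate has expected excess loss $O(d/N)$. The bound has no logarithmic factor, covers all isotropic log-concave inputs, and is uniform over the unknown teacher temperature, including hard labels. Its dependence on $N$ and $d$ is optimal. With growing batches, the loss also decays exponentially in the number of steps. The reason is that the loss has a single flat direction at low temperature, and one radial change of variables removes it. A related update attains loss $O(1/N)$ for smooth nonlinear networks started near a nondegenerate solution.

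## 1 Introduction

The cost of improving a large model is governed by the exponents of its learning curves (Kaplan et al., 2020; Hoffmann et al., 2022). With a data exponent of $1/3$, halving the reducible loss takes eight times as much data. With an exponent of $1$, it takes twice as much. It therefore matters whether a small exponent is imposed by the task or by the training method.

Most theories trace the exponents to the spectrum of the data (Maloney et al., 2022; Bordelon et al., 2024). Liu et al. (2026a) identified a mechanism that needs no such structure. To fit a peaked distribution, a softmax model must increase its logit scale $R$. The loss is of order $1/R$, so gradient flow gives $dR/dt\asymp R^{-2}$ and a loss of order $t^{-1/3}$. They also measured exponents close to $1/3$ in language models. Kühn et al. (2026) derived the same law for online SGD with hard labels, and found that power-law annealing of the step size makes the loss exponent worse.

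Liu and Gore (2026) argue that these observations define a universality class in which training is limited by the number of steps. They note that a recent optimizer appears to change only the prefactor, and they ask whether better classes exist and how to reach them. Fast rates are known for binary problems and for more expensive estimators. However, even in the multiclass model of Liu et al., it was not known what exponent is attainable at the cost of SGD, uniformly over the temperature of the target.

We determine this exponent and give a method that attains it. Our main results are the following.

- **The optimal exponent is one, and it is attainable at the cost of SGD.** A one-pass method with a norm-controlled temperature has excess loss $O(d/N)$ at every teacher temperature (Theorem 4.5). No learner improves on the resulting cumulative loss by more than a constant factor (Proposition 4.7).
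- **The number of steps is not a bottleneck.** With growing batches, excess loss $\alpha$ requires $O(\log(1/\alpha))$ steps and $O(d/\alpha)$ samples (Corollary 4.6).
- **One radial change of variables removes the ill-conditioning.** Near the teacher, the Hessian of the loss is comparable to that of $\sqrt{1+\|W\|^2}$, uniformly in temperature and dimension (Proposition 4.1).

We also prove a local $O(1/N)$ bound for nonlinear networks (Theorem 5.1). For hard labels and Gaussian inputs, the rates compare as follows.

| Method | Cross-entropy | Classification error |
|---|---|---|
| SGD, constant step (Kühn et al., 2026) | $N^{-1/3}$ | $N^{-1/3}$ |
| SGD, step $\propto N^{-a}$ with $0<a<1$ (Kühn et al., 2026) | $N^{-(1-a)/3}$ | $N^{-(2+a)/6}$ |
| Norm-controlled temperature (this work) | $N^{-1}$ | $N^{-1}$ |

## 2 Related Work

**The One-Third Law.** Liu et al. (2026a) analyze gradient flow under the ansatz that the student is proportional to the teacher. Liu et al. (2026b) extend the mechanism to softmax functions inside a network. Kühn et al. (2026) include gradient noise and misalignment, in the limit of infinite dimension with a symmetric teacher. Our bounds hold at finite dimension and finite time, and use neither an alignment ansatz nor a symmetry ansatz.

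**Fast Rates for Halfspaces and Logistic Regression.** For two classes with hard labels and spherical inputs, modified perceptrons attain classification error of order $d/N$, in the thermodynamic limit (Kinouchi and Caticha, 1992) or up to logarithms (Dasgupta et al., 2009). The rule of Kinouchi and Caticha weights examples through $\rho/\sqrt{1-\rho^2}$, where $\rho$ is the overlap with the teacher. Our logit scale is the same function of the weight norm.

For binary logistic regression with Gaussian inputs, Hsu and Mazumdar (2024) characterize the sample complexity of estimating the teacher direction at all temperatures, and Matsumoto and Mazumdar (2025) give an efficient batch algorithm. Chardon et al. (2024) show that maximum likelihood has excess loss $O(d/N)$ once $N\gtrsim\beta d$, where $\beta$ is the inverse temperature. Their analysis uses the binary form of the curvature estimate in Proposition 4.1.

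Existing online guarantees deteriorate as $\beta\to\infty$. The $O(1/N)$ bound for averaged SGD scales with the inverse of the smallest Hessian eigenvalue (Bach, 2014), a factor of order $\beta^3$ here. Improper learners achieve logarithmic regret even on adversarial data. Their regret either grows as $\log\beta$, with a high polynomial cost (Foster et al., 2018), or grows linearly in $\beta$, with a quadratic cost per step (Jézéquel et al., 2021; Agarwal et al., 2022). Under our distributional assumptions, the cost is linear and the bound does not depend on $\beta$.

**Radial Preconditioning.** Rank-one corrections arise in natural-gradient and Newton methods for Gaussian inputs (Amari, 1998; Erdogdu, 2016). They also arise from depth. A balanced scalar-output linear network with $L$ layers amplifies the radial direction by a factor $L$ (Arora et al., 2018), and Watanabe et al. (2026) cancel this anisotropy with the rescaled predictor $W/\|W\|^{1-1/L}$. We use a rescaling of the same kind, with radial factor $1+\|W\|^2$.

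Our method is a form of mirror descent, and Proposition 4.1 is a local relative smoothness and strong convexity statement in the sense of Lu et al. (2018). Stochastic versions of that theory (Dragomir et al., 2021) require the gradient step to stay in the range of the mirror map, with bounded noise in the associated geometry. These conditions fail here, so we analyze the recursion directly.

## 3 Problem Setup

**Notation.** Matrix norms and inner products are Frobenius. The rows of $W$ are $W^i$, and $W^{ij}=W^i-W^j$. We set $a_\pm=\max\{\pm a,0\}$. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the number $c_0$ and the $K\times K$ Gram matrix $UU^\top$ introduced below. In particular, they do not depend on $d$, $\beta$ or time.

**Data distribution.** There are $K\ge2$ classes. Since softmax ignores a common shift of the logits, all weight matrices lie in $\mathcal W=\{W\in\mathbb R^{K\times d}:\sum_iW^i=0\}$. Given an input $x\in\mathbb R^d$, the label $y$ has distribution
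$$p^*=\operatorname{softmax}(W^*x),\qquad W^*=\beta U,\qquad U\in\mathcal W,\quad\|U\|=1.$$
The inverse temperature $\beta\in[0,\infty]$ is unknown. The value $\beta=\infty$ means hard labels, $y=\arg\max_iU^i\cdot x$.

**Assumption 3.1 (Inputs).** For some $c_0\in(0,1]$, the projection of $x$ on every nonzero subspace of dimension at most $3K$ has a density $\rho$ with
$$c_0\mathbf 1\{\|u\|\le c_0\}\le\rho(u)\le c_0^{-1}e^{-c_0\|u\|}.$$

Every isotropic log-concave law, including the standard Gaussian, satisfies this with $c_0$ depending only on $K$. Indeed, its marginals are isotropic and log-concave, and such densities obey both bounds with constants depending only on their dimension (Lovász and Vempala, 2007; Kim and Samworth, 2016).

**Assumption 3.2 (Teacher).** The rows of $U$ are $K$ distinct vertices of their convex hull, and every two-dimensional face of this polytope is a triangle. A two-dimensional polytope counts as one of its own faces.

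This holds for every binary teacher and for affinely independent rows, such as the orthonormal teacher of Kühn et al. For $d\ge3$, it also holds with probability at least $1-K^2e^{-\Omega(d)}$ for the Gaussian teacher of Liu et al., where $K$ may exceed $d$. With that probability, each uncentered row has a larger inner product with itself than with any other row, so it is a vertex. Almost surely, no four rows are coplanar.

**Model.** The student predicts $p=\operatorname{softmax}(Wx)$. Its loss and excess loss are
$$\mathcal L(W)=\mathbb E[-\log p_y],\qquad\mathcal E(W)=\mathcal L(W)-\inf\mathcal L=\mathbb E\,\mathrm{KL}(p^*\|p).$$
The gradient from one sample is $(p-e_y)x^\top\in\mathcal W$.

**Training algorithm and initialization.** We maintain a rescaled predictor $Z_t$, starting from $Z_0=0$. It determines the temperature and the student:
$$s_t=\sqrt{1-\|Z_t\|^2},\qquad W_t=Z_t/s_t.$$
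Let $g_t$ be the average of $(p-e_y)x^\top$ at $W_t$ over $B_t$ fresh samples. The update is
$$Z_{t+1}=\Pi_{t+1}(Z_t-\eta_tg_t),\tag{1}$$
where $\Pi_t$ is the projection on the ball of radius $\sqrt{1-\omega_t^2}$. Thus $\omega_t$ is a floor on the temperature. Let $N_t=\sum_{j<t}B_j$, fix a small constant $\gamma>0$, and set
$$m_t=2d+\gamma^2N_t,\qquad\eta_t=\frac{\gamma B_t}{m_t},\qquad\omega_t=\frac d{m_t}.\tag{2}$$
Any deterministic batch sizes with $1\le B_t\le m_t$ are allowed. Compared with SGD, a step needs only one norm computation and a rescaling.

## 4 Optimal Loss Scaling at Every Temperature

**Overview of the analysis.** We first compare the curvature of the loss with that of a radial function (Section 4.1). This lets us express the drift and the noise of (1) through one distance, which remains meaningful at zero temperature (Section 4.2). We then solve the resulting recursion and convert distance into loss (Section 4.3). Finally, we show that the rate is optimal (Section 4.4). In Sections 4.1 and 4.2 we take $\beta<\infty$. Hard labels follow by a limit.

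### 4.1 Curvature and the Rescaled Predictor

For $W\in\mathcal W$, define
$$h(W)=\sqrt{1+\|W\|^2},\qquad s=\frac1{h(W)},\qquad Z=sW=\nabla h(W).$$
The pair $v=(Z,s)$ lies on a unit hemisphere whose equator represents hard classifiers. Let $v^*=(Z^*,s^*)$ be the point corresponding to $W^*$, and set
$$V=\|v-v^*\|^2,\qquad\varepsilon=\sqrt V+s^*.$$
Both $s$ and $s^*$ are at most $\varepsilon$. Direct differentiation gives
$$\nabla^2h(W)[H,H]=s\min_{\lambda\in\mathbb R}\left(\|H-\lambda W\|^2+\lambda^2\right).\tag{3}$$
The curvature of $h$ is therefore $s^3$ along $W$ and $s$ in every orthogonal direction.

**Proposition 4.1 (Curvature comparison).** *There is a constant $\delta>0$ such that, whenever $V\le\delta^2$,*
$$\nabla^2\mathcal L(W)[H,H]\asymp\nabla^2h(W)[H,H]\qquad\text{for all }H\in\mathcal W.$$

The proof is in Appendix A. A perturbation that moves a decision boundary changes the prediction on a layer of width $s$, and so has curvature of order $s$. Under Assumption 3.2, rescaling is the only perturbation that moves no boundary. This single flat direction causes the one-third law. The map from $Z$ to $W$ compensates for it, because
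$$dW=s^{-1}\left(dZ+\langle W,dZ\rangle W\right).$$

### 4.2 Drift and Noise on the Hemisphere

Convexity extends the local comparison to estimates that hold for every student.

**Proposition 4.2 (Global drift bounds).** *For every $W\in\mathcal W$,*
$$\mathcal E(W)\lesssim V/s,\tag{4}$$
$$\langle\nabla\mathcal L(W),W-W^*\rangle\gtrsim V\left(1/s+1/s^*\right),\tag{5}$$
$$\langle\nabla\mathcal L(W),Z^*\rangle\le-cV+C(s^*)^2,\tag{6}$$
$$\|\nabla\mathcal L(W)\|\lesssim\sqrt V,\qquad|\langle\nabla\mathcal L(W),Z\rangle|\lesssim\varepsilon\sqrt V.\tag{7}$$

The gradient is appreciable only for inputs within distance of order $\varepsilon$ from a boundary. This controls its moments.

**Lemma 4.3 (Gradient noise).** *Let $g=(p-e_y)x^\top$ be the gradient from one sample. For $k\in\{2,4\}$,*
$$\mathbb E\|g\|^k\lesssim d^{k/2}\varepsilon,\qquad\mathbb E|\langle g,Z\rangle|^k\lesssim\varepsilon^{k+1}.$$
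*Moreover, $\mathbb E\langle g,W\rangle_-^k\lesssim\varepsilon$ for $k\in\{1,2,4\}$.*

Both results are proved in Appendix B.

### 4.3 Distance and Loss Scaling

To first order, one step decreases $V$ by $2\eta s^*\langle\nabla\mathcal L,W-W^*\rangle$. By (5), this is at least $c\eta V$ at every temperature. The noise and the projection add about $\eta\omega\varepsilon$. Balancing the two terms suggests $V\lesssim\omega(\omega+s^*)$.

This expansion is not valid when the student is strongly overconfident, that is, when $s\ll\varepsilon$. The proof treats that case separately.

**Proposition 4.4 (Distance scaling).** *There is a constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, $\beta\in[0,\infty]$ and $t\ge0$,*
$$\mathbb EV_t^2\lesssim\omega_t^2(\omega_t+s^*)^2,$$
*where $v^*=(U,0)$ if $\beta=\infty$. The implicit constant does not depend on $\gamma$.*

Combining this with (4) gives our main result.

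**Theorem 4.5 (Loss scaling).** *Suppose that Assumptions 3.1 and 3.2 hold and that $0<\gamma\le\gamma_0$. For every $\beta\in[0,\infty]$ and $t\ge0$, the iterates of (1)–(2) satisfy*
$$\mathbb E\,\mathcal E(W_t)\le\frac{Cd}{2d+\gamma^2N_t}.$$

**Corollary 4.6.** *Take $\gamma=\gamma_0$.*

1. *With $B_t=\lfloor m_t\rfloor$, expected excess loss $\alpha\in(0,1/2)$ is reached after $O(\log(1/\alpha))$ steps and $O(d/\alpha)$ samples.*
2. *With $B_t=1$, we have $\sum_{t<T}\mathbb E\,\mathcal E(W_t)\lesssim d\log(2+T/d)$.*
3. *For hard labels and $t\ge1$, the expected classification error is $O(d/N_t)$.*
4. *For $\beta\ge1$, we have $\mathbb E\big\|W_t/\|W_t\|-U\big\|\lesssim\omega_t+\sqrt{\omega_t/\beta}$, with any unit matrix used as the direction if $W_t=0$.*

The proofs are in Appendix C.

### 4.4 Optimality of the Exponent

A learner is any rule that maps the first $n$ samples to a conditional distribution $q_n(\cdot\mid x)$. It need not be efficient or output a softmax model.

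**Proposition 4.7 (Lower bound).** *Let $x$ be standard Gaussian with $d\ge2$, let $\beta\in[1,\infty]$, and let $U$ satisfy Assumption 3.2. For every learner and every $T\ge Cd$, there is an orthogonal matrix $O$ such that, with teacher direction $UO$,*
$$\sum_{n<T}\mathbb E\,\mathrm{KL}(p^*\|q_n)\gtrsim d\log(T/d).$$

The proof is in Appendix D. The bound matches Corollary 4.6(2), so neither the exponent nor the linear dependence on $d$ in Theorem 4.5 can be improved.

## 5 Nonlinear Networks with a Trainable Temperature

In (1), the squared temperature changes by $2\eta\langle Zx,p-e_y\rangle$ to first order. This expression involves only the network output, so it extends to any architecture. For a network $F(x;\phi)\in\mathbb R^K$, let $p=\operatorname{softmax}(F(x;\phi_t)/s_t)$ and use one fresh sample per step:
$$\begin{aligned}\phi_{t+1}&=\phi_t-\eta_t\,D_\phi F(x;\phi_t)^\top(p-e_y),\\ s_{t+1}^2&=\max\left\{\eta_{t+1}^2,\ s_t^2+2\eta_t\langle F(x;\phi_t),p-e_y\rangle\right\}.\end{aligned}\tag{8}$$
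Apart from the floor, this agrees to first order with SGD on $(\phi,s)$ with step size $\eta_ts_t$.

**Theorem 5.1 (Nonlinear networks, informal).** *Suppose that a smooth network realizes the hard labels, and that leaving the set of solutions moves its decision boundary at first order. Start (8) near a solution, with $\eta_t=b/(t+t_0)$ and sufficiently large $b$ and $t_0$. Then, outside an event of probability $O(1/t_0)$, the expected loss is $O(1/t)$.*

Appendix E gives the precise statement and its proof. It also verifies the hypotheses for decision boundaries given by tanh networks of any depth and width, at almost every admissible teacher.

## 6 Conclusion

In the softmax teacher–student model, the one-third law comes from a single flat direction and can be removed at the cost of one norm computation per step. Tying the temperature to the weight norm gives the optimal exponent one in the number of samples and exponential decay in the number of steps, at every teacher temperature.

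The results have limits. They change the optimizer, so they do not contradict the one-third law for ordinary SGD. The constants, including $\gamma_0$, depend on the number of classes and the teacher geometry, and we have not optimized this dependence. The global theorem assumes a well-specified model with well-conditioned inputs. The nonlinear theorem is local and concerns hard labels. Whether the same correction changes the exponents of language models is an empirical question that we have not tested.

## A Curvature of the Softmax Loss

**Proof of Proposition 4.1.** The Hessian is the expected variance of the perturbed logits under $p$:
$$\nabla^2\mathcal L(W)[H,H]=\sum_{i<j}\mathbb E\left[p_ip_j(H^{ij}\cdot x)^2\right].\tag{9}$$
For $H\in\mathcal W$ we have $\sum_{i<j}\|H^{ij}\|^2=K\|H\|^2$.

**Step 1: Bounded predictors.** If $\|W\|\le2$, then (3) is comparable to $\|H\|^2$. The expression (9) is at most $C\|H\|^2$. For the lower bound, project $x$ on the span of the rows of $W$ and $H$, and restrict to the ball of radius $c_0$. There, the density and all $p_i$ are bounded below.

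From now on, assume $\|W\|>2$. Then $\|Z\|>2/\sqrt5$, and $V\le\delta^2$ implies $\big\|W/\|W\|-U\big\|\le3\delta$. For small $\delta$, it follows that $\|W^{ij}\|\asymp\|W\|\asymp1/s$ for all $i\ne j$.

**Step 2: Upper bound.** We have $p_ip_j\le e^{-|W^{ij}\cdot x|}$. For any vector $b$, the density bound in dimension at most two gives
$$\mathbb E\left[e^{-|W^{ij}\cdot x|}(b\cdot x)^2\right]\lesssim s\|b\|^2,\qquad\mathbb E\left[e^{-|W^{ij}\cdot x|}(W^{ij}\cdot x)^2\right]\lesssim s.$$
Write $H=(H-\lambda W)+\lambda W$ in (9), minimize over $\lambda$, and compare with (3).

**Step 3: The contribution of one edge.** Let $\{i,j\}$ be an edge of the teacher polytope. There is a point $u^0$ in the row span of $U$, with $\|u^0\|\le c_0/4$, such that
$$U^i\cdot u^0=U^j\cdot u^0>U^k\cdot u^0\qquad(k\ne i,j).$$
If $K=2$, take $u^0=0$. For a sufficiently small constant $r\le c_0/4$ and small $\delta$, classes $i$ and $j$ have the two largest student logits throughout the ball $\|u-u^0\|\le2r$.

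Let $u^1$ be the projection of $u^0$ on the hyperplane orthogonal to $W^{ij}$. Then $\|u^1-u^0\|\lesssim\delta$, which is at most $r$ for small $\delta$. Decompose
$$H^{ij}=\lambda_{ij}W^{ij}+b_{ij},\qquad b_{ij}\perp W^{ij}.$$
Inside the span of the rows of $U$, $W$ and $H$, consider the cylinder
$$u=u^1+\tau\frac{W^{ij}}{\|W^{ij}\|}+u',\qquad|\tau|\le\frac{rs}2,\quad u'\perp W^{ij},\quad\|u'\|\le\frac r2.$$
Its volume is of order $s$, and the density on it is at least $c_0$. On the cylinder, $|W^{ij}\cdot u|\le1$, so $p_ip_j\ge1/(eK^2)$. Moreover,
$$H^{ij}\cdot u=\lambda_{ij}\tau\|W^{ij}\|+b_{ij}\cdot u^1+b_{ij}\cdot u'.$$
When the square is integrated against Lebesgue measure, the cross terms vanish by symmetry. Summing over the edges gives
$$\nabla^2\mathcal L(W)[H,H]\gtrsim s\,\Sigma_H,\qquad\Sigma_H:=\sum_{\text{edges }\{i,j\}}\left(\lambda_{ij}^2+\|b_{ij}\|^2\right).\tag{10}$$

**Step 4: Rigidity.** This step is a quantitative form of the triangle argument for indecomposable polytopes (Shephard, 1963). If $\{i,j,k\}$ is a triangular face, the row differences of both $H$ and $W$ sum to zero around it. Hence
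$$(\lambda_{ij}-\lambda_{ki})W^{ij}+(\lambda_{jk}-\lambda_{ki})W^{jk}=-(b_{ij}+b_{jk}+b_{ki}).$$
The vectors $U^{ij}$ and $U^{jk}$ are linearly independent. For small $\delta$, the three coefficients on this face therefore differ by at most $C\sqrt{\Sigma_H}/\|W\|$.

Any two edges of a polytope are linked by a chain of two-dimensional faces, because its graph and the graph of each vertex figure are connected. Let $\lambda$ be the coefficient of one fixed edge. Then $\|(H-\lambda W)^{ij}\|\lesssim\sqrt{\Sigma_H}$ on every edge. Since the graph is connected and the rows sum to zero,
$$\|H-\lambda W\|^2+\lambda^2\lesssim\Sigma_H.$$
Together with (3) and (10), this proves the lower bound. ∎

## B Global Drift and Noise Bounds

**Proof of Proposition 4.2.** Let $\Delta=W-W^*$ and $W(\tau)=W^*+\tau\Delta$. The corresponding point $v(\tau)=(Z(\tau),s(\tau))$ moves monotonically along the shorter great-circle arc from $v^*$ to $v$. This arc has length at most $\frac\pi2\sqrt V$. By (3),
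$$\|v'(\tau)\|^2=s(\tau)\,\nabla^2h(W(\tau))[\Delta,\Delta].\tag{11}$$

Set $D=\mathcal L(W^*)-\mathcal L(W)+\langle\nabla\mathcal L(W),\Delta\rangle$. Since $\nabla\mathcal L(W^*)=0$, Taylor's formula gives
$$\mathcal E(W)=\int_0^1(1-\tau)\nabla^2\mathcal L(W(\tau))[\Delta,\Delta]\,d\tau,\qquad D=\int_0^1\tau\,\nabla^2\mathcal L(W(\tau))[\Delta,\Delta]\,d\tau.$$
Their sum is $\langle\nabla\mathcal L(W),\Delta\rangle$. With $h$ in place of $\mathcal L$, the first integral equals
$$h(W)-h(W^*)-\langle Z^*,\Delta\rangle=\frac{1-\langle v,v^*\rangle}s=\frac V{2s},$$
and the second equals $V/(2s^*)$ by symmetry.

**Step 1: The case $V\le\delta^2$.** Proposition 4.1 applies along the whole segment. Thus $\mathcal E(W)\asymp V/s$ and $D\asymp V/s^*$, which proves (4) and (5).

For $H\in\mathcal W$, the Cauchy–Schwarz inequality for the Hessian, together with (3) and (11), gives
$$|\langle\nabla\mathcal L(W),H\rangle|\lesssim\int_0^1\min_\lambda\left(\|H-\lambda W(\tau)\|^2+\lambda^2\right)^{1/2}\|v'(\tau)\|\,d\tau.$$
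Taking $\lambda=0$ proves the first bound in (7). For the second, take $H=Z$ and $\lambda=s(\tau)$, and use $\|Z-Z(\tau)\|\le\varepsilon$ and $s(\tau)\le\varepsilon$.

**Step 2: The case $V>\delta^2$.** Here $V\asymp\varepsilon\asymp1$. The bounds $\mathcal L(W)\lesssim h(W)$ and $\|\nabla\mathcal L(W)\|\lesssim1$ give (4) and (7).

Choose $\tau\in(0,1)$ with $\|v(\tau)-v^*\|=\delta$. The part of the integral defining $D$ over $[0,\tau]$ is the value of $D$ at $W(\tau)$. Step 1 therefore gives $D\gtrsim1/s^*\gtrsim V/s^*$. By convexity and Step 1,
$$\langle\nabla\mathcal L(W),\Delta\rangle\ge\langle\nabla\mathcal L(W(\tau)),\Delta\rangle\gtrsim\frac{h(W(\tau))+h(W^*)}\tau\ge\max\{\|\Delta\|,h(W^*)\}.$$
Since $h(W)\le h(W^*)+\|\Delta\|$, this proves (5).

**Step 3: Proof of (6).** The quantity $\mathcal L(W)-\langle\nabla\mathcal L(W),W\rangle$ is the expected entropy of $p$, so it is nonnegative. Hence
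$$\langle\nabla\mathcal L(W),W^*\rangle\le-D+\mathcal L(W^*).$$
Write $a_{ij}=\beta U^{ij}\cdot x$. We have $p_i^*\le e^{-(a_{ij})_-}$ and $-\log p_i^*\le\sum_{j\ne i}\log(1+e^{-a_{ij}})$. Therefore
$$\mathcal L(W^*)\le\sum_{i\ne j}\mathbb E\left[(1+|a_{ij}|)e^{-|a_{ij}|}\right]\lesssim\min\{1,1/\beta\}\lesssim s^*.\tag{12}$$
Multiplying by $s^*$ and using $D\gtrsim V/s^*$ proves (6). ∎

**Proof of Lemma 4.3.** Fix $i\ne j$ and a unit vector $e$. Let $a=(Z^*)^{ij}\cdot x$ and $a'=Z^{ij}\cdot x$. We have $p_i^*\le e^{-a_-/s^*}$ and $p_j\le e^{-a'_+/s}$. Since $s,s^*\le\varepsilon$,
$$p_i^*p_j\left(1+(W^{ij}\cdot x)_+^4\right)\lesssim q:=\exp\left(-\frac{a_-+a'_+}{2\varepsilon}\right).$$
We claim that
$$\mathbb E\left[q\left(1+|e\cdot x|+|a'|/\varepsilon\right)^4\right]\lesssim\varepsilon.\tag{13}$$

If $\varepsilon\ge1/2$, this follows from $q\le1$ and Assumption 3.1. Otherwise $s^*<1/2$, so $\|(Z^*)^{ij}\|\gtrsim1$. Let $u$ be the projection of $x$ on the span of $(Z^*)^{ij}$, $Z^{ij}$ and $e$. Then $|a-a'|\le\sqrt2\,\varepsilon\|u\|$ and $a_-+a'_+\ge|a|-|a-a'|$. Consequently,
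$$q\le q^{c_0}\le\exp\left(-\frac{c_0|a|}{2\varepsilon}+\frac{c_0\|u\|}{\sqrt2}\right).$$
After multiplication by the density, the integrand in (13) is at most $Ce^{-c\|u\|-c|a|/\varepsilon}$. Integrating first in the direction of $(Z^*)^{ij}$ proves the claim.

Now $\langle g,H\rangle=-\sum_{j\ne y}p_jH^{yj}\cdot x$. Jensen's inequality gives
$$\mathbb E|\langle g,Z\rangle|^k\le\sum_{i\ne j}\mathbb E\left[p_i^*p_j|Z^{ij}\cdot x|^k\right],\qquad\mathbb E\langle g,W\rangle_-^k\le\sum_{i\ne j}\mathbb E\left[p_i^*p_j(W^{ij}\cdot x)_+^k\right].$$
By (13), these are $O(\varepsilon^{k+1})$ and $O(\varepsilon)$, respectively. Finally, for $k\in\{2,4\}$,
$$\|g\|^k\lesssim(1-p_y)\,d^{k/2-1}\sum_{l=1}^d|x_l|^k.$$
Apply (13) to each coordinate vector. ∎

## C The Stochastic Recursion

Until the last paragraph of this appendix, we assume $\beta<\infty$. Write $\Theta_t=\omega_t(\omega_t+s^*)$.

**Lemma C.1.** *For all sufficiently small $\gamma$, with constants independent of $\gamma$,*
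$$\mathbb E\left[V_{t+1}^2\mid Z_t\right]\le(1-c\eta_t)V_t^2+C\eta_t\Theta_t^2.$$

**Proof.** Condition on $Z_t$ and omit the index $t$. The schedule (2) gives
$$\omega\le s\le\varepsilon,\qquad\eta\le\gamma\le1,\qquad\eta d/B=\gamma\omega.$$
For the batch gradient $g$, define
$$\zeta=\langle g,Z\rangle,\qquad\xi=\zeta/s=\langle g,W\rangle,\qquad Q=\eta^2\|g\|^2,\qquad\Lambda=V+\omega\varepsilon.$$
We will construct a random variable $Y$ such that $V_{t+1}\le V+2Y$ and
$$\mathbb EY\le-c\eta V+C\eta\omega\varepsilon+C\gamma\eta\Lambda,\qquad\mathbb EY^2\le C\gamma\eta\Lambda^2.\tag{14}$$

We distinguish the cases $s\ge\kappa\varepsilon$ and $s<\kappa\varepsilon$. The constant $\kappa\le1/2$ is fixed in Step 4, before $\gamma$, and constants that multiply $\gamma$ may depend on it. In the second case, the inequality $\varepsilon\le2\sqrt V+s$ implies $\varepsilon\le4\sqrt V$.

**Step 1: Second-order terms.** Call a nonnegative random variable $R$ *small* if $\mathbb ER\lesssim\gamma\eta\Lambda$ and $\mathbb ER^2\lesssim\gamma\eta\Lambda^2$.

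Let $\bar X$ be the average of $B$ independent copies of a vector $X$ with $\|\mathbb EX\|\lesssim\sqrt V$ and $\mathbb E\|X\|^k\lesssim d^{k/2}\varepsilon$ for $k=2,4$. Expanding the moments of the centered sum gives
$$\mathbb E\|\bar X\|^2\lesssim V+\frac{d\varepsilon}B,\qquad\mathbb E\|\bar X\|^4\lesssim V^2+\frac{d^2\varepsilon^2}{B^2}+\frac{d^2\varepsilon}{B^3}.$$
Hence $\eta^2\|\bar X\|^2$ is small. For the last term, we used $\eta^4d^2\varepsilon/B^3\le\eta\gamma^3\omega^3\varepsilon\le\gamma\eta(\omega\varepsilon)^2$.

By (7) and Lemma 4.3, both $Q$ and $\eta^2\zeta^2/\varepsilon^2$ are small. If $s\ge\kappa\varepsilon$, it follows that $\eta^2\xi^2$ is small. In either case, $\xi_-$ is at most the batch average of the single-sample negative parts, and this average has mean $O(\varepsilon)$. If $s<\kappa\varepsilon$, that mean is $O(\sqrt V)$, so the estimate above applies to the average. Thus, in both cases, $\eta^2\xi_-^2$ is small and $\mathbb E\xi_-\lesssim\varepsilon$.

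**Step 2: The projection.** Set
$$S=1-\|Z-\eta g\|^2=s^2+2\eta\zeta-Q.$$
Then $s_{t+1}\ge\sqrt{S_+}$. The projection radius is at least $1/2$, so the projection moves $Z-\eta g$ by at most $(\omega^2-S)_+$. Since $s\ge\omega$,
$$2\eta s\xi_-\le2\eta\omega\xi_-+\eta^2\xi_-^2+s^2-\omega^2.\tag{15}$$
The displacement is therefore at most
$$P:=Q+\eta^2\xi_-^2+2\eta\omega\xi_-.$$
By Step 1 and $\omega^2\le\Lambda$, we have $\mathbb EP\lesssim\eta\omega\varepsilon+\gamma\eta\Lambda$ and $\mathbb EP^2\lesssim\gamma\eta\Lambda^2$. Since $V/2=1-\langle Z,Z^*\rangle-ss^*$,
$$\frac{V_{t+1}-V}2\le\eta\langle g,Z^*\rangle+s^*\left(s-\sqrt{S_+}\right)+P.\tag{16}$$

**Step 3: The case $s\ge\kappa\varepsilon$.** Let $R=Q+\eta^2\xi^2$, which is small. Then $S=(s+\eta\xi)^2-R$, and
$$\sqrt{S_+}\ge s+\eta\xi-2R/s.$$
If $s+\eta\xi\ge s/2$, this follows from $\sqrt{(a^2-R)_+}\ge a-R/a$ for $a>0$. Otherwise $R>s^2/4$, and the right-hand side is negative. By (16), we may take
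$$Y=\eta\langle g,Z^*-s^*W\rangle+2R/\kappa+P.$$
The first term has mean $-\eta s^*\langle\nabla\mathcal L,W-W^*\rangle$, which is at most $-c\eta V$ by (5). Since $Z^*-s^*W=(Z^*-Z)+(s-s^*)W$, its square is at most $VR$ by the Cauchy–Schwarz inequality. This proves (14) in this case.

**Step 4: The case $s<\kappa\varepsilon$.** Define
$$A=\min\left\{\sqrt Q,\ Q/s\right\},\qquad G=\frac{\min\{\eta\zeta_+,\ \kappa^2\varepsilon^2\}}{2\kappa\varepsilon}.$$
Write $S=(s^2+2\eta\zeta_+)-2\eta s\xi_--Q$. For $a>0$ and $b\ge0$, the quantity $\sqrt{(a^2-b)_+}$ is at least both $a-b/a$ and $a-\sqrt b$. This gives the first inequality in
$$\sqrt{S_+}\ \ge\ \sqrt{s^2+2\eta\zeta_+}-2\eta\xi_--A\ \ge\ s+G-2\eta\xi_--A.$$
For the second, note that $\sqrt{s^2+2b}-s$ increases with $b$ and is at least $b/(2\kappa\varepsilon)$ when $b\le\kappa^2\varepsilon^2$. By (16), we may take
$$Y=\eta\langle g,Z^*\rangle+s^*\left(2\eta\xi_-+A-G\right)+P.$$

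**Step 4-1: The second moment.** We have
$$\eta^2\langle g,Z^*\rangle^2\le2\eta^2\zeta^2+2VQ,\qquad A^2\le Q,\qquad G^2\le\frac{\eta^2\zeta^2}{\kappa^2\varepsilon^2}.$$
Since $(s^*)^2\le\varepsilon^2\le16V$, Step 1 gives the second bound in (14).

**Step 4-2: The mean.** Comparing $\|\nabla\mathcal L\|$ with $\|g-\nabla\mathcal L\|$ shows that
$$A\le2\eta\|\nabla\mathcal L\|+4\eta^2\|g-\nabla\mathcal L\|^2/s.$$
Thus $\mathbb EA\lesssim\eta\varepsilon+\eta\gamma\omega\varepsilon/s\lesssim\eta\varepsilon$. Together with (6), this gives
$$\mathbb EY\le-c_1\eta V+s^*\left(C_1\eta\varepsilon-\mathbb EG\right)+\mathbb EP,\tag{17}$$
where $c_1$ and $C_1$ do not depend on $\kappa$ or $\gamma$. Set $\kappa_1=c_1/(32C_1)$. If $s^*\le\kappa_1\varepsilon$, the middle term is at most $c_1\eta V/2$, and (14) follows.

Otherwise $s/s^*\le\kappa/\kappa_1$. By (7), $|\langle\nabla\mathcal L,Z^*\rangle|\lesssim\varepsilon^2$. By (5),
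$$\mathbb E\zeta=s\langle\nabla\mathcal L,W-W^*\rangle+\frac s{s^*}\langle\nabla\mathcal L,Z^*\rangle\ge cV-C\frac\kappa{\kappa_1}\varepsilon^2\ge c_2\varepsilon^2$$
for all sufficiently small $\kappa$, with $c_2$ independent of $\kappa$. Use $\min\{a,b\}\ge a-a^2/b$, the smallness of $\eta^2\zeta^2/\varepsilon^2$, and $\Lambda\le2\varepsilon^2$ to obtain
$$\mathbb EG\ge\frac{\eta\varepsilon}{2\kappa}\left(c_2-\frac{C\gamma}{\kappa^2}\right).$$
Fix such a $\kappa$ with $\kappa\le c_2/(4C_1)$, and then require $C\gamma/\kappa^2\le c_2/2$. The middle term in (17) is now nonpositive, which proves (14).

**Step 5: Conclusion.** Since $0\le V_{t+1}\le V+2Y$,
$$\mathbb EV_{t+1}^2\le V^2+4V\,\mathbb EY+4\,\mathbb EY^2.$$
For small $\gamma$, (14) and Young's inequality bound this by $(1-c\eta)V^2+C\eta(\omega\varepsilon)^2$. Finally, $(\omega\varepsilon)^2\le2\omega^2V+2\omega^2(s^*)^2$, and another use of Young's inequality proves the lemma. ∎

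**Proof of Proposition 4.4.** By (2), $\omega_t/\omega_{t+1}=1+\gamma\eta_t$, so $\Theta_t^2\le e^{4\gamma\eta_t}\Theta_{t+1}^2$. With $c,C$ from Lemma C.1, let $M=\max\{256,2C/c\}$ and require $\gamma\le\min\{c/8,1/c\}$. Initially $V_0^2\le16\le M\Theta_0^2$. If $\mathbb EV_t^2\le M\Theta_t^2$, then
$$\mathbb EV_{t+1}^2\le(1-c\eta_t/2)M\Theta_t^2\le M\Theta_{t+1}^2.$$
The claim follows by induction. ∎

**Proof of Theorem 4.5.** We show that, whenever $s\ge\omega$,
$$V/s\lesssim\omega\left(1+V^2/\Theta^2\right).\tag{18}$$
There are three cases.

- If $s^*\le\omega$, then $\Theta\le2\omega^2$, so $V/s\le2\omega V/\Theta$.
- If $s^*>\omega$ and $\sqrt V\le s^*/2$, then $s\ge s^*/2$ and $\Theta\le2\omega s^*$, so $V/s\le4\omega V/\Theta$.
- If $s^*>\omega$ and $\sqrt V>s^*/2$, then $\Theta^2\le16\omega^2V$, so $V/s\le16\omega V^2/\Theta^2$.

Combining (4), (18) and Proposition 4.4 gives $\mathbb E\,\mathcal E(W_t)\lesssim\omega_t$. ∎

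**Proof of Corollary 4.6.** For item 1, the ratio $m_{t+1}/m_t$ lies between $1+\gamma^2/2$ and $1+\gamma^2$, and $N_t\le m_t/\gamma^2$. Item 2 follows by summation. For item 3, each misclassified example has loss at least $\log2$. For item 4, the direction error is at most $2\sqrt{V_t}/\|Z^*\|$, and $\|Z^*\|\ge1/\sqrt2$ and $s^*\le1/\beta$. ∎

**Passage to hard labels.** Fix $t$. The iterate $W_t$ is a function of $N_t$ samples, this function does not depend on $\beta$, and $\|W_t\|\le1/\omega_t$. Ties between teacher logits have probability zero. As $\beta\to\infty$, the law of the samples therefore converges in total variation, and $\mathcal L$ converges uniformly on bounded sets. Also $\mathcal L(W^*)\to0$ by (12), and $v^*\to(U,0)$. The bounds above are uniform in $\beta$, so they hold at $\beta=\infty$.

## D The Lower Bound

**Proof of Proposition 4.7.** The origin is the centroid of the rows of $U$ and is not a vertex, so $U^1\ne0$. A spherical cap of Euclidean radius $\varphi\le1$ has normalized measure at most $\varphi^{d-1}$. A maximal $\varphi$-separated set of unit vectors therefore has $M\ge\varphi^{-(d-1)}$ elements.

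For each element, choose an orthogonal $O_j$ such that the first row of $UO_j$ has that direction. Draw the index $J$ uniformly. All these teachers have the same Gram matrix, so our bounds apply to them with the same constants.

Set $\varphi=C\sqrt{d/T}$ with $C$ large. By Corollary 4.6(4) and Markov's inequality, $T$ samples determine $J$ correctly with probability at least $1/2$. Fano's inequality gives
$$I\left(J;(x_n,y_n)_{n\le T}\right)\ge\tfrac12\log M-\log2\gtrsim d\log(T/d)$$
once $T/d$ exceeds a sufficiently large constant.

Averaged over $J$, the excess loss of $q_n$ is at least the conditional mutual information between $J$ and $y_{n+1}$, given $x_{n+1}$ and the first $n$ samples. Each fresh input is independent of $J$ and of the past. By the chain rule, these terms sum to the mutual information above. Some value of $J$ therefore satisfies the claimed bound. ∎

## E Local Loss Scaling for Nonlinear Networks

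In this appendix, the label $y$ is a function of $x$, and constants depend on those in the following assumption. Define the margin
$$\mu(x;\phi)=F_y(x;\phi)-\max_{j\ne y}F_j(x;\phi).$$

**Assumption E.1.** There are a closed set $\mathcal M$, a point $\phi^\circ\in\mathcal M$ and a radius $r>0$ with the following properties.

1. The map $F(x;\cdot)$ is twice continuously differentiable on $\|\phi-\phi^\circ\|\le2r$, with first and second derivatives bounded uniformly in $x$.
2. For $\phi^*\in\mathcal M$ in this ball, $\Pr(\mu(x;\phi^*)\le u)\asymp u$ for $0\le u\le1$.
3. For $\|\phi-\phi^\circ\|\le r$, we have $\Pr(\mu(x;\phi)\le0)\gtrsim\operatorname{dist}(\phi,\mathcal M)$.

The following is the precise version of Theorem 5.1.

**Theorem E.2.** *Under Assumption E.1, fix a sufficiently large $b$. There is a constant $C_b$ with the following property. Let $t_0\ge C_b$, and run (8) with $\eta_t=b/(t+t_0)$, $s_0=\eta_0$ and $\|\phi_0-\phi^\circ\|\le\eta_0$. Then there is an event $\Omega$ with $\Pr(\Omega)\ge1-C_b/t_0$ such that the population cross-entropy satisfies*
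$$\mathbb E\left[\mathcal L(\phi_t,s_t)\mathbf 1_\Omega\right]\le\frac{C_b}{t+t_0}\qquad\text{for all }t\ge0.$$

**Proof.** Let $V_t=\operatorname{dist}(\phi_t,\mathcal M)^2+s_t^2$. Let $\sigma$ be the first time at which $\|\phi_t-\phi^\circ\|>r$ or $V_t>\delta^2$, where $\delta\le1$ is a small constant. In Steps 1 and 2, condition on the past, assume $t<\sigma$, and omit the index $t$. Let $\phi^*$ be a point of $\mathcal M$ nearest to $\phi$. Write $\mu^*=\mu(x;\phi^*)$, $\varepsilon=\sqrt V$ and $\xi=\langle F(x;\phi),p-e_y\rangle/s$.

**Step 1: The boundary layer.** Every student logit gap $(F_y-F_j)/s$ is at least $(\mu^*-C\varepsilon)/s$, and $s\le\varepsilon$. Hence each of
$$1-p_y,\qquad\xi_-,\qquad\xi_-^2,\qquad-(s/\varepsilon)\log p_y$$
is at most $C\exp(-(\mu^*-C\varepsilon)_+/(2\varepsilon))$. By item 2, each has expectation $O(\varepsilon)$. In particular, $\mathcal L\lesssim V/s$.

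We also have $\mathbb E(1-p_y)\gtrsim\varepsilon$. If $\operatorname{dist}(\phi,\mathcal M)\ge s$, this follows from item 3. Otherwise, $1-p_y\gtrsim1$ on the event $\mu^*\le s$, which has probability of order $s\asymp\varepsilon$. Taking $u$ to be a small multiple of $\varepsilon$ now gives
$$\mathbb E[(1-p_y)\mu^*]\ge u\left(\mathbb E(1-p_y)-Cu\right)\gtrsim V.$$

**Step 2: The drift.** Let $g=D_\phi F^\top(p-e_y)$, so that $\|g\|\lesssim1-p_y$. Bound the next distance to $\mathcal M$ by the distance to $\phi^*$, and apply (15) with $\omega=\eta$. This yields
$$V_{t+1}\le V+2\eta\left\langle p-e_y,\ F(x;\phi)+D_\phi F(x;\phi)(\phi^*-\phi)\right\rangle+\eta^2\left(\|g\|^2+2\xi_-+\xi_-^2\right).$$
The second vector in the inner product equals $F(x;\phi^*)+O(V)$. Moreover, $\langle p-e_y,F(x;\phi^*)\rangle\le-(1-p_y)\mu^*$. For small $\delta$, Step 1 and Young's inequality give
$$\mathbb EV_{t+1}\le V-c\eta V+C\eta V^{3/2}+C\eta^2\sqrt V\le(1-c_3\eta)V+C\eta^3.\tag{19}$$

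**Step 3: Localization.** Take $b\ge4/c_3$. Since $\eta_t/\eta_{t+1}=1+\eta_t/b$ and $V_0\le2\eta_0^2$, induction in (19) gives
$$\mathbb E\left[V_t\mathbf 1\{\sigma>t\}\right]\lesssim\eta_t^2.$$
The process $V_{t\wedge\sigma}+C\sum_{j\ge t}\eta_j^3$ is a nonnegative supermartingale. By the maximal inequality, an exit through $V_t>\delta^2$ has probability at most $C_b/t_0^2$.

The expected length of the parameter path up to time $\sigma$ is at most $C\sum_t\eta_t^2\le C_b/t_0$. For $\eta_0\le r/2$, Markov's inequality bounds the probability of the other exit by $C_b/t_0$. Take $\Omega=\{\sigma=\infty\}$. Since $s_t\ge\eta_t$, the bound $\mathcal L\lesssim V_t/s_t$ completes the proof. ∎

**Example.** Let $x=(x',x_d)$ be uniform on $[-1,1]^d$, and let $\Phi(x';\phi)$ be a scalar tanh network of any depth and width. Use the two logits
$$F(x;\phi)=\left(x_d-\Phi(x';\phi),\ 0\right),$$
with labels generated by a teacher $\phi^\circ$ satisfying $|\Phi(\cdot\,;\phi^\circ)|\le1/2$. Let $\mathcal M$ be the set of parameters that represent the same function as $\phi^\circ$.

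Items 1 and 2 of Assumption E.1 are immediate. Near $\phi^\circ$, the classification error equals $\frac12\mathbb E|\Phi(x';\phi)-\Phi(x';\phi^\circ)|$.

The matrix $\mathbb E[\nabla_\phi\Phi\,\nabla_\phi\Phi^\top]$ is analytic in $\phi$, so its rank is locally constant outside a null set. At such a teacher, the constant rank theorem gives local coordinates $(\phi',\phi'')$ in which $\Phi$ depends only on $\phi'$, with injective derivative as a map into $L^1$. The error is then at least a constant times the displacement in $\phi'$, and hence at least $c\operatorname{dist}(\phi,\mathcal M)$. This is item 3, so Theorem E.2 applies to almost every such teacher.
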